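# How Many Random Knots Does Smoothing with Correlated Data Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Smoothing splines are often computed from basis functions placed at $q$ randomly chosen design points. We determine how large $q$ must be, in the worst case, when the errors are correlated. We consider cubic splines under Kullback-Leibler loss, with independent uniform covariates, a nonrandom regression function of bounded roughness, and Gaussian errors with an arbitrary known, nonrandom, nonsingular covariance. The order $k$ of the degrees of freedom of the full spline is obtained from the spectrum of the covariance. As $k\to\infty$, the condition $q/k^{5/4}\to\infty$ preserves the convergence rate for every covariance. A longitudinal model with strong intra-subject correlation shows that this condition cannot be weakened. For $q$ between $k^{1+\varepsilon}$ and $k^{5/4}$ we bound the cost of using too few knots, and the same model attains the bound.

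*AMS 2000 subject classifications.* Primary 62G08; secondary 62G20, 41A15, 60B20.

*Key words and phrases:* correlated data, lower bound, Nyström approximation, penalized likelihood, random knots.

## 1 Introduction

Suppose that $Y_i=\eta_0(x_i)+\epsilon_i$, $i=1,\dots,n$, where $x_i\in[0,1]$ and $\boldsymbol\epsilon\sim N(\mathbf 0,W^{-1})$, the error variance being absorbed in $W$. The cubic smoothing spline $\eta_\lambda$ minimizes

$$(\mathbf Y-\boldsymbol\eta)^TW(\mathbf Y-\boldsymbol\eta)+n\lambda J(\eta),\qquad J(\eta)=\int_0^1(\eta'')^2dx. \tag{1.1}$$

To save computation, one often minimizes (1.1) in a space $\mathcal H_q$ built on $q$ knots drawn at random from the $x_i$. For $W=I$ the degrees of freedom of $\eta_\lambda$ are of order $k=\lambda^{-1/4}$, and Gu and Kim (2002) showed that the convergence rate is retained when $q/k^2\to\infty$. The familiar rule $q\asymp n^{2/9}$ comes from this result.

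In their study of tuning parameter selection, Gu and Han (2008, Section 2) pointed out that a counterpart for $W\ne I$ was missing. Their comparison lemmas carry rates over from $W=I$ when the eigenvalues of $W$ stay away from $0$ and $\infty$. In this article we ask how far the theory extends with no restriction on $W$. Two of their correlation models will mark the extremes.

**Example 1.1 (MA(1) model)** Let $W^{-1}$ be tridiagonal, with $1+\gamma^2$ on the diagonal and $-\gamma$ next to it. We allow $\gamma\in[-1,1]$ to vary with $n$. □

**Example 1.2 (Longitudinal model)** In a random intercept model, let one subject be observed $r$ times and $n-r$ subjects once each. Scaling the errors to unit variance gives

$$W^{-1}=\{I+\gamma\,\mathrm{diag}(\mathbf 1_r\mathbf 1_r^T,1,\dots,1)\}/(1+\gamma). \tag{1.2}$$

For large $\gamma$, contrasts within the first subject are observed very precisely. □

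We take the $x_i$ independent and uniform, as in the simulations of Gu and Han, and use their Kullback-Leibler loss. Let $w_i$ be the eigenvalues of $W$, let $k_*$ solve $\sum_i\min(1,w_i/k_*^4)=k_*$, and suppose that $k_*\to\infty$. We show that the minimax risk over $\{J\le1\}$ is of order $k_*/n$. The minimizer in $\mathcal H_q$ attains this rate in probability if $q\ge k_*^{1+\varepsilon}$ for some $\varepsilon>0$ and $q/q_*\to\infty$, where

$$q_*=\min\big\{k_*^{1/2}\|W\|^{1/8},\ k_*^{5/4}\big\}. \tag{1.3}$$

Thus the requirement grows slowly with the largest eigenvalue $\|W\|$, and stops growing at $k_*^{5/4}$. Example 1.2 shows that both branches of (1.3) are sharp.

The exponent $5/4$ has a simple source. A cubic can match four precise observations between adjacent knots but not five, and $k$ precise observations produce about $k^5/q^4$ such groups of five. The main work is to show that no covariance matrix does more harm than this.

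For independent errors, the theory of Nyström approximation has reduced the number of knots to order $k$, up to logarithms; see Bach (2013), Rudi, Camoriano, and Rosasco (2015), and, for recent extensions, Wang and Wang (2026). Whitening does not reduce our problem to that one, because it changes the basis functions being sampled. Comparison through $W\le\|W\|I$ leads to the requirement $q\gtrsim(\|W\|/\lambda)^{1/4}$, which has no ceiling. We shall also see that a matrix approximation of the type used in that theory can require order $k^{3/2}$ knots. Random design regression with dependent errors was studied under unweighted loss by Yang (2001) and by Atanasov, Zavatone-Veth, and Pehlevan (2024), who did not consider knot selection.

Some of our tools come from work on sparse subspace embeddings. The separation of coordinates by leverage follows Clarkson and Woodruff (2013), Lemma 4.2 adapts the method of Cohen (2016), and lower bounds from collisions of heavy coordinates appear in Nelson and Nguyen (2013). The five-point obstruction is a failure of the interpolation condition of Schoenberg and Whitney (1953).

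Section 2 sets up the problem, and Section 3 finds the rates of the full spline. Section 4 proves the upper bound for $\mathcal H_q$ and then treats the examples, including the matching lower bound. Remarks follow in Section 5, and an interpolation lemma is proved in the appendix.

## 2 Penalized Likelihood Estimation

Let $\mathcal H=\{\eta:J(\eta)<\infty\}$. Given knots $z_1,\dots,z_q$, the space $\mathcal H_q$ is spanned by $1$, $x$, and the functions

$$R_J(z_j,x)=B_2(z_j)B_2(x)/4-B_4(|x-z_j|)/24,$$

where the $B_\nu$ are Bernoulli polynomials (Gu 2002, §2.3.3). Besides $\dim\mathcal H_q\le q+2$, we use two properties. First, $\mathcal H_q$ contains every natural cubic spline with knots among the $z_j$, as these are minimum-$J$ interpolants. Second, each $g\in\mathcal H_q$ is a polynomial of degree at most four on every knot-free interval, with the same coefficient of $x^4$ on all such intervals.

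The following conditions are assumed throughout.

**Condition C.1** The $x_i$ are independent $U(0,1)$. The knots are $\{x_i:i\in S\}$, where $S$ is a simple random sample of $q$ indices. The design, $S$, and the errors are mutually independent.

**Condition C.2** The positive definite matrix $W$, the numbers $\lambda$ and $q$, and the function $\eta_0$ are nonrandom. All may vary with $n$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. Positive constants $c,C$ may change from line to line. For a function $f$, put $\mathbf f=(f(x_1),\dots,f(x_n))^T$ and $\|f\|_W^2=\mathbf f^TW\mathbf f$. With the covariance known, the loss (4.1) of Gu and Han is

$$L(g)=n^{-1}\|g-\eta_0\|_W^2.$$

Let $R(\lambda)$ and $R_q(\lambda)$ be the expected losses, given the design and knots, of the minimizers of (1.1) in $\mathcal H$ and in $\mathcal H_q$.

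Give $\mathcal H$ the squared norm $\|f\|_W^2+n\lambda J(f)$, and let $Tf=W^{1/2}\mathbf f$. The smoothing matrix of a closed subspace $V$ is $A_V=TP_VT^*$, where $P_V$ is the orthogonal projection onto $V$. It satisfies

$$\mathbf y^T(I-A_V)\mathbf y=\min_{g\in V}\{|\mathbf y-Tg|^2+n\lambda J(g)\}. \tag{2.1}$$

Write $A$ and $A_q$ for the matrices of $\mathcal H$ and $\mathcal H_q$. Since $0\le A_q\le A\le I$,

$$nR_q(\lambda)=|(I-A_q)T\eta_0|^2+\mathrm{tr}A_q^2\le\min_{g\in\mathcal H_q}\{\|g-\eta_0\|_W^2+n\lambda J(g)\}+\mathrm{tr}A. \tag{2.2}$$

In the same way, $nR(\lambda)\le n\lambda J(\eta_0)+\mathrm{tr}A$.

Define $k=k(\lambda,W)$ as the unique positive solution of

$$\sum_{i=1}^n\min(1,w_i/\omega)=k,\qquad\omega=n\lambda k^3. \tag{2.3}$$

For $W=I$ this gives $k=\min(\lambda^{-1/4},n)$. For any $W$, the choice $\lambda_*=k_*/n$ gives $k=k_*$.

Let $\mathcal E$ be the span of the eigenvectors with $w_i>\omega$, and split $W=W_1+W_2$ into its parts on $\mathcal E$ and $\mathcal E^\perp$. Then

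$$\dim\mathcal E\le k,\qquad W_2\le\omega I,\qquad\mathrm{tr}W_2\le\omega k. \tag{2.4}$$

## 3 Convergence Rates

We first identify the rate that $\mathcal H_q$ has to match. Let $\phi_j(x)=\sqrt2\cos\pi jx$, let $\Phi$ be the $n\times K$ matrix $(\phi_j(x_i))$, and put $\Gamma=\Phi^TW\Phi$.

**Lemma 3.1** *With probability at least $1-32K/k$, at least $K/2$ eigenvalues of $\Gamma$ exceed $\omega k/2$.*

*Proof.* Obtain $\bar W$ from $W$ by replacing each $w_i$ with $\min(1,w_i/\omega)$. Then $G=\Phi^T\bar W\Phi\le\Gamma/\omega$ has mean $kI$, and each entry has variance at most $4\,\mathrm{tr}\bar W^2\le4k$. Hence $E\|G-kI\|_F^2\le4K^2k$. If the conclusion fails, then $\|G-kI\|_F^2\ge Kk^2/8$. Apply Markov's inequality. □

**Theorem 3.1** *If $k\to\infty$, then $E\,\mathrm{tr}A=O(k)$ and $k/\mathrm{tr}A^2=O_p(1)$. If $k_*\to\infty$, then*

$$\inf_{\hat\eta}\sup_{J(\eta_0)\le1}EL(\hat\eta)\asymp\sup_{J(\eta_0)\le1}EL(\eta_{\lambda_*})\asymp k_*/n.$$

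*Proof.* The closed span of $\{\phi_j:j>k\}$ in $\mathcal H$ is defined by $f'(0)=f'(1)=0$ and the vanishing of at most $k+1$ cosine coefficients. Let $V$ consist of its members with $\mathbf f\perp\mathcal E$. Then $A-A_V$ has rank at most $2k+3$. The $\phi_j$ are $J$-orthogonal with $J(\phi_j)=(\pi j)^4$, so

$$E\,\mathrm{tr}A\le2k+3+\sum_{j>k}\frac{E\,\boldsymbol\phi_j^TW_2\boldsymbol\phi_j}{n\lambda(\pi j)^4}\le2k+3+\frac{C\omega k}{n\lambda k^3}=O(k).$$

This also gives the upper bound on the risk.

For $K\le k/64$, the event in Lemma 3.1 provides a space of dimension at least $K/2$ on which $\|f\|_W^2\ge n\lambda J(f)$. There are then $K/2$ eigenvalues of $A$ of size at least $1/2$. Taking $K$ to be an arbitrarily small multiple of $k$ proves that $k/\mathrm{tr}A^2=O_p(1)$.

For the minimax bound, take $\lambda=\lambda_*$, $K=\lfloor k_*/64\rfloor$, and $b^2=\pi^{-4}K^{-5}$. Let $\eta_0=\sum_{j\le K}c_j\phi_j$, where the $c_j$ are independent with density $b^{-1}\cos^2(\pi t/2b)$ on $[-b,b]$. Then $J(\eta_0)\le1$, and we may project any estimate onto this span in $\|\cdot\|_W$. Given the design, the inequality of Van Trees (1968) bounds the mean squared error matrix of the coefficients below by $(\Gamma+\pi^2b^{-2}I)^{-1}$. The Bayes risk for $nL$ is therefore at least $\mathrm{tr}\{\Gamma(\Gamma+\pi^2b^{-2}I)^{-1}\}$. By Lemma 3.1, this is at least $K/4$ with probability at least $1/2$. □

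No covariance permits a number of knots of smaller order than $k_*$.

**Theorem 3.2** *Suppose that $1\le q=o(k_*)$. For large $n$ there is an $\eta_0$ with $J(\eta_0)\le1$ such that, with probability at least $1/24$,*

$$\min_{g\in\mathcal H_q}L(g)\ge c\,(k_*/q)^4\,k_*/n.$$

*Proof.* In the preceding construction take $K=4(q+2)$ and $c_j=\pm b$ with independent fair signs. Given the design and knots, $Q=\min_g nL(g)$ is a nonnegative quadratic form in the signs. Its mean is at least $b^2$ times the sum of all but the $q+2$ largest eigenvalues of $\Gamma$. On the event in Lemma 3.1, which has probability at least $1/2$, this is at least $b^2Kk_*^5/8$. Since $EQ^2\le3(EQ)^2$, the Paley-Zygmund inequality gives $Q\ge EQ/2$ with conditional probability at least $1/12$. Some fixed choice of signs therefore has the stated property. □

## 4 Number of Knots

We first prove a bound that holds for every $W$, and then examine it in specific correlation models.

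### 4.1 General Theory

**Theorem 4.1** *Fix $\varepsilon>0$. If $k\to\infty$, $q\ge k^{1+\varepsilon}$, and $J(\eta_0)\le1$, then*

$$R_q(\lambda)=O_p\Big(\lambda+\frac kn+\frac{\|W\|k^5}{nq^8}\Big). \tag{4.1}$$

*The last term may be omitted if either (i) $q/k^{5/4}\to\infty$, or (ii) the largest diagonal entry of the projection matrix onto $\mathcal E$ tends to zero.*

Taking $\lambda=\lambda_*$ gives the sufficiency of (1.3).

By (2.2), we need only find a good approximation to $\eta_0$ in $\mathcal H_q$. We may assume that $\varepsilon<1/4$. We may also assume that $q\le k^2$, since otherwise case (i) can be applied to $\lfloor k^2\rfloor$ of the knots. Put

$$a=\lceil k^{\varepsilon/3}\rceil,\qquad F=a\lceil k\rceil,\qquad\|f\|_{(m)}^2=\int f^2+m^{-2}\int(f')^2.$$

The symbol $\ell$ stands for a fixed power of $\log q$, which may change from line to line.

Three lemmas are needed. The first two are proved after the theorem, and the third in the appendix.

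**Lemma 4.1** *Let $B$ be nonrandom with $\|B\|\le1$ and $\|B\|_F^2\le k$, and let $k\le m\le k^2$. With probability tending to one, uniformly in $B$, every $f\in\mathcal H$ with $\int f=0$ satisfies $|B\mathbf f|^2\le\ell m\|f\|_{(m)}^2$.*

**Lemma 4.2** *Fix $\theta\in(0,1)$. Let $u_i$, indexed by a disjoint union $\mathcal K\cup\mathcal L$, be nonrandom vectors of dimension at most $k$, with $\sum u_iu_i^T=I$ and with $|u_i|^2\le\theta$ on $\mathcal L$. Let each $v_i\in\mathbb R^F$ have at most one nonzero entry and satisfy $|v_i|\le1$. Suppose that the $v_i$, $i\in\mathcal K$, are nonrandom and orthonormal, and that the $v_i$, $i\in\mathcal L$, are independent with*

$$Ev_i=0,\qquad Ev_iv_i^T\le I/F,\qquad P(|v_i|\ne1)\le11/(\theta a).$$

*Then $M=\sum u_iv_i^T$ satisfies $E\|MM^T-I\|\le C\sqrt\theta+o(1)$, uniformly over such vectors, where $C$ depends only on $\varepsilon$.*

**Lemma 4.3** *Let $\xi_1,\dots,\xi_N,z_1,\dots,z_q$ be independent $U(0,1)$, where $q\to\infty$ and $N\le q^{1-\delta}$ for a fixed $\delta>0$. Let $J(\eta_0)\le1$. There is a natural cubic spline $g$, with knots among the $z_j$, such that $e=\eta_0-g$ satisfies*

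$$J(e)=O_p(1),\qquad\|e\|_{(q)}^2=O_p(\ell q^{-4}),\qquad\sum_je(\xi_j)^2=O_p(N^5q^{-8}).$$

*The last sum is zero with probability at least $1-CN^5q^{-4}-o(1)$.*

*Proof of Theorem 4.1.* The matrix $W_1$ may be arbitrarily large, so we aim to make the residual vector exactly orthogonal to $\mathcal E$. We interpolate at a few awkward points, and solve the remaining equations with local bumps. Condition on $S$, fix $\theta\in(0,1)$, and put $N=\lceil2k/\theta\rceil$.

*Step 1: Bumps.* Let $\beta$ be the sum of the normalized cubic B-splines on the knots $1/a,\dots,(a-1)/a$. Then $0\le\beta\le1$, and $\beta=1$ on $[4/a,1-4/a]$. Divide $[0,1]$ into $F$ equal cells. Let $\chi_j$ be a rescaled copy of $\beta$ on the left half of cell $j$, a copy of $-\beta$ on the right half, and zero elsewhere. Call a point of cell $j$ *marginal* if $|\chi_j|\ne1$ there. The marginal points have total measure at most $8/a$.

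*Step 2: Points of high leverage.* For an index set $\mathcal D$, set the $\mathcal D$-coordinates of all vectors in $\mathcal E$ to zero. Let $u_i^T$ be the rows of a matrix whose columns are an orthonormal basis of the resulting space. Call $i$ *heavy* if $|u_i|^2>\theta$. There are at most $k/\theta$ heavy indices. For $i\notin\mathcal D$,

$$|u_i|^2=\sup_{\mathbf y\in\mathcal E}\ y_i^2\Big/\sum_{j\notin\mathcal D}y_j^2,$$

with $0/0=0$. Hence, as $\mathcal D$ grows, a heavy index stays heavy until it joins $\mathcal D$.

Start with $\mathcal D=\emptyset$, and repeat the following round until $\mathcal D$ does not change.

1. Inspect, one at a time, the points $x_i$ of the heavy indices not yet inspected.
2. Add to $\mathcal D$ each inspected index whose point is marginal or shares a cell with another inspected point.

Abort if an $(N+1)$th inspection is called for.

Each index to be inspected is determined by the points already seen. The inspected points, padded with auxiliary uniforms, thus form an independent uniform sample $\xi_1,\dots,\xi_N$. Given the history, the uninspected points remain independent and uniform.

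Let $Z$ count the $\xi_j$ that are marginal or share a cell. Then $EZ\le N(8/a+N/F)=o(k)$. At every stage $|\mathcal D|\le Z$, and the total number of inspections called for is at most $|\mathcal D|+k/\theta$. The probability of aborting therefore tends to zero.

From now on, $\mathcal D$ and $u_i$ have their final values. Let $\mathcal K$ contain the inspected indices outside $\mathcal D$, and $\mathcal L$ the uninspected indices. Replace $\chi_j$ by zero in every cell containing a point of $\mathcal D$, and write $\chi=(\chi_1,\dots,\chi_F)^T$. Given the history, Lemma 4.2 applies to $v_i=\chi(x_i)$. So, with probability at least $1-C\sqrt\theta-o(1)$,

$$MM^T\ge I/2,\qquad M=\sum_iu_i\chi(x_i)^T. \tag{4.2}$$

We work on this event. If the space spanned in this step is $\{0\}$, the equations involving $M$ are vacuous.

*Step 3: Moving the bumps into $\mathcal H_q$.* With probability tending to one, every interval of length $h=(\log q)^2/q$ contains an actual knot. Move each knot of each half of $\chi_j$ to the nearest actual knot, and multiply that half by the constant that restores its integral. Call the result $\tilde\chi_j$.

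The knots move by a fraction $O(\zeta)$ of their spacing, where $\zeta=aFh\to0$. B-splines and their first two derivatives are Lipschitz functions of well-separated knots. Hence $\tilde\chi_j\in\mathcal H_q$ is supported in cell $j$, has integral zero, and satisfies

$$|\tilde\chi_j^{(\nu)}|\le C(aF)^\nu,\qquad|(\tilde\chi_j-\chi_j)^{(\nu)}|\le C\zeta(aF)^\nu,\qquad\nu=0,1,2. \tag{4.3}$$

Put $\tilde M=\sum u_i\tilde\chi(x_i)^T$. Given the history, apply Lemma 4.1 with $B=(u_i)_{i\in\mathcal L}$ and $m=aF$ to the functions $\mathbf c^T(\tilde\chi-\chi)$. The lemma holds for all functions simultaneously, so their dependence on the knots is harmless. The points of $\mathcal K$ lie in distinct cells and are covered directly by (4.3). With probability tending to one, this gives

$$\|\tilde M-M\|^2\le\ell a\zeta^2\le\ell k^{-\varepsilon/3}.$$

We may therefore assume that $\tilde M\tilde M^T\ge I/4$.

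*Step 4: The approximation.* For large $n$, at least $q/2$ knots are uninspected. Apply Lemma 4.3 to the first $\lfloor q/2\rfloor$ of them and to $\xi_1,\dots,\xi_N$. Call the residual $e_1$.

The function $\psi=\sum_j|\tilde\chi_j|$ belongs to $\mathcal H_q$, because the halves of the bumps have disjoint supports. It vanishes at the points of $\mathcal D$, and it satisfies $\int\psi\ge1/2$, $|\psi|\le C$, $\|\psi\|_{(q)}\le C$, and $J(\psi)\le C(aF)^4$. Put $e_2=e_1-\psi\int e_1/\int\psi$. Then

$$\int e_2=0,\qquad J(e_2)=O_p(1),\qquad\|e_2\|_{(q)}^2=O_p(\ell q^{-4}).$$

Let $\mathbf t=\sum_iu_ie_2(x_i)$. Using Lemma 4.1 with $m=q$ on $\mathcal L$, and Lemma 4.3 on $\mathcal K$, we obtain

$$|\mathbf t|^2=O_p(\ell q^{-3}+N^5q^{-8}+N\ell q^{-4})=O_p(\ell q^{-3}).$$

Choose $\mathbf c$ with $\tilde M\mathbf c=\mathbf t$ and $|\mathbf c|\le2|\mathbf t|$, and put $f=\mathbf c^T\tilde\chi$. By (4.3),

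$$\|f\|_{(aF)}^2\le C|\mathbf c|^2/F,\qquad J(f)\le Ca^4F^3|\mathbf c|^2=O_p(\ell k^{-2\varepsilon/3}).$$

Thus $e=e_2-f$ equals $\eta_0-g$ for some $g\in\mathcal H_q$ with $J(g)=O_p(1)$.

*Step 5: The loss.* By construction, $\sum_iu_ie(x_i)=0$. In other words, $\mathbf e$ becomes orthogonal to $\mathcal E$ once its $\mathcal D$-coordinates are set to zero. Since $e=e_1$ at the points of $\mathcal D$,

$$\mathbf e^TW_1\mathbf e\le\|W\|\sum_{i\in\mathcal D}e_1(x_i)^2=O_p(\|W\|k^5q^{-8}).$$

Under (i), the sum is zero with probability tending to one, by Lemma 4.3. Under (ii), $\mathcal D$ is empty for large $n$.

By (2.4), Lemma 4.1 also applies, unconditionally, to $B=(W_2/\omega)^{1/2}$. Taking $m=q$ for $e_2$ and $m=aF$ for $f$ gives

$$\mathbf e^TW_2\mathbf e=O_p(\omega\ell aq^{-3})=o_p(n\lambda).$$

Substitute these bounds in (2.2) and use Theorem 3.1. The asserted orders hold outside an event of probability $C\sqrt\theta+o(1)$. As $\theta$ is arbitrary, the theorem follows. □

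It remains to prove Lemmas 4.1 and 4.2, for which we use two known inequalities. Let $X=\sum X_i$ be a sum of independent centered $d_1\times d_2$ matrices with $\|X_i\|\le b$. Let $V_1\ge\sum EX_iX_i^T$, $V_2\ge\sum EX_i^TX_i$, and $v=\max(\|V_1\|,\|V_2\|)$. Then

$$P(\|X\|\ge t)\le\frac{4(\mathrm{tr}V_1+\mathrm{tr}V_2)}v\exp\Big(\frac{-t^2/2}{v+bt/3}\Big),\qquad t\ge\sqrt v+b/3, \tag{4.4}$$

$$E\exp(t\|X\|/b)\le(d_1+d_2)\exp(e^tv/b^2),\qquad t>0. \tag{4.5}$$

The first is Theorem 7.3.1 of Tropp (2015). The second follows from Lemmas 3.4 and 6.7 of Tropp (2012), applied to the symmetric dilation.

*Proof of Lemma 4.1.* Put $d_j=(1+j^2/m^2)^{-1}$ and $\varphi(x)=(d_j^{1/2}\phi_j(x))_{j\ge1}$, so that $|\varphi(x)|^2\le\pi m$. Each $f$ in the statement equals $\mathbf c^T\varphi$ for some $\mathbf c$ with $|\mathbf c|\le\|f\|_{(m)}$. It is therefore enough to bound $X=\sum_i\mathbf b_i\varphi(x_i)^T$, where the $\mathbf b_i$ are the columns of $B$.

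For any finite truncation of $\varphi$, use (4.4) with $b=\sqrt{\pi m}$, $V_1=\pi mBB^T$, and $V_2=\pi m\,\mathrm{diag}(d_j)$. This gives

$$P(\|X\|\ge\sqrt m\log^2k)\le Cm\exp(-c\log^2k)\to0.$$

The bound does not depend on the truncation, which can be removed by monotone convergence. □

*Proof of Lemma 4.2.* All dimensions below are $O(k^4)$. Taking $t=\frac12\log a$ in (4.5) and using Jensen's inequality gives

$$E\|X\|\le C(b+\sqrt a\,v/b). \tag{4.6}$$

For an index set $\mathcal I$, put $M_{\mathcal I}=\sum_{i\in\mathcal I}u_iv_i^T$. Let $\mu(\cdot)$ denote the largest column norm of a matrix. For $\mathcal I\subset\mathcal L$,

$$E\|M_{\mathcal I}\|^2\le C\log^2k,\qquad E\mu(M_{\mathcal I})\le C. \tag{4.7}$$

The first bound follows from (4.5) with $t=b=v=1$. For the second, make the columns of $M_{\mathcal I}$ the blocks of a block diagonal matrix, and use (4.6) with $b=1$ and $v\le k/F\le1/a$.

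Now let $M'$ be a fixed matrix of the same size. The sum $M_{\mathcal I}M'^T=\sum_{i\in\mathcal I}u_i(M'v_i)^T$ admits $b=\sqrt\theta\{1+\mu(M')\}$ and $v\le(k/F)\|M'\|^2$. Hence

$$E\|M_{\mathcal I}M'^T\|\le C\sqrt\theta\{1+\mu(M')\}+C\|M'\|^2/\sqrt{\theta a}. \tag{4.8}$$

Let $E_{\mathcal I}$ denote the average over all subsets $\mathcal I$ of $\mathcal L$. Then

$$MM^T-I=M_{\mathcal L}M_{\mathcal K}^T+M_{\mathcal K}M_{\mathcal L}^T+4E_{\mathcal I}M_{\mathcal I}M_{\mathcal L\setminus\mathcal I}^T-\sum_{i\in\mathcal L}(1-|v_i|^2)u_iu_i^T.$$

Since $\|M_{\mathcal K}\|\le1$, the first two terms have expected norm at most $C\sqrt\theta+o(1)$ by (4.8). So does the third, on conditioning on $M_{\mathcal L\setminus\mathcal I}$ and using (4.7). The mean of the last term has norm at most $11/(\theta a)$. Its centered part is covered by (4.6) with $b=\theta$ and $v\le11/a$. □

### 4.2 AR(1) and MA(1) Models

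For the AR(1) model with unit innovation variance, $W\le4I$ and $\mathrm{tr}W\asymp n$. Thus $k_*\asymp n^{1/5}$, and $\mathcal E=\{0\}$ at $\lambda_*$ for large $n$. By case (ii) of Theorem 4.1, $n^{1/5+\varepsilon}$ knots suffice, however close the correlation is to $\pm1$.

In Example 1.1, the ordered eigenvalues of $W^{-1}$ are of order $\Delta^2+j^2/n^2$, where $\Delta=1-|\gamma|$. For $1\le k\le\sqrt n$, comparison with an integral gives $\sum_j\min(1,w_j/k^4)\asymp nk^{-4}/(\Delta+k^{-2})$. Hence

$$k_*\asymp\min\{(n/\Delta)^{1/5},\ n^{1/3}\}.$$

The eigenvectors are discrete sine vectors, so the diagonal entries of the projection onto $\mathcal E$ are at most $2k_*/n$. Case (ii) applies again, and $k_*^{1+\varepsilon}$ knots suffice. By Theorem 3.2, the rule $q\asymp n^{2/9}$ loses the minimax rate once $\Delta=o(n^{-1/9})$.

### 4.3 Longitudinal Model

In Example 1.2, $W$ has the eigenvalue $1+\gamma$ with multiplicity $r-1$, and its other eigenvalues are at most one. Assume that

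$$n^{1/5}\le r\le q\le n/2,\qquad\gamma\ge r^4. \tag{4.9}$$

Then $r-1\le k_*\le2r$ and $\|W\|=1+\gamma$. The next theorem concerns all members of $\mathcal H_q$, so it applies however the estimate is tuned.

**Theorem 4.2** *Assume (1.2) and (4.9), and let $\eta_0(x)=(\pi q)^{-2}\sin\pi qx$, for which $J(\eta_0)\le1$. If $q=o(r^{5/4})$, then with probability tending to one*

$$\min_{g\in\mathcal H_q}L(g)\ge c\,\frac{\gamma r^5}{nq^8}. \tag{4.10}$$

*If $q=O(r^{5/4})$, then (4.10) holds with probability bounded away from zero. Both statements hold for $\eta_0(x)=5+3\sin2\pi x$ with $q^{12}$ in place of $q^8$.*

*Proof.* With probability tending to one, at least $r/4$ points of the first subject are not knots. Given $S$, these points and the knots are independent uniform samples. We can therefore construct independent Poisson processes $\Pi_1$ and $\Pi_2$, of intensities $r/8$ and $2q$, such that, with probability tending to one, $\Pi_1$ is contained in the first sample and $\Pi_2$ contains the second.

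Divide $[0,1]$ into $q$ equal cells, and each cell into eleven equal parts. Call a cell *blocked* if it has no point of $\Pi_2$ and each of its five even-numbered parts has a point of $\Pi_1$. Cells are blocked independently, each with probability at least $c(r/q)^5$.

Take $g\in\mathcal H_q$, let $\alpha$ be its coefficient of $x^4$, and put $f=g-\eta_0$. In a blocked cell, choose points $y_1<\dots<y_5$ of $\Pi_1$ in the five parts. For some $y^*\in[y_1,y_5]$, the fourth divided difference is

$$f[y_1,\dots,y_5]=\alpha-\eta_0^{(4)}(y^*)/24.$$

The five points are at least $1/(11q)$ apart. Writing $\bar f$ for the average of $f$ over the first subject, we obtain

$$\|f\|_W^2\ge\gamma\sum_{i\le r}\{f(x_i)-\bar f\}^2\ge c\gamma q^{-8}\sum_{\text{blocked cells}}\{\alpha-\eta_0^{(4)}(y^*)/24\}^2.$$

For the first function, $|\eta_0^{(4)}(y^*)|\ge cq^2$, with opposite signs in the odd and the even cells. Whatever $\alpha$ is, every blocked cell in one of these two classes contributes at least $cq^4$ to the sum.

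The numbers of blocked cells in the two classes are independent binomials with means at least $cr^5/q^4$. If $q=o(r^{5/4})$, both reach half their means with probability tending to one. If $q=O(r^{5/4})$, they do so with probability bounded away from zero. This proves (4.10).

For the second function, use as the two classes the cells within $[1/8,3/8]$ and within $[5/8,7/8]$. There $\eta_0^{(4)}$ has opposite signs and is bounded away from zero. □

The bound (4.10) matches the last term of (4.1). Its ratio to the minimax rate is of order $\gamma r^4/q^8$. This diverges whenever $q=o(q_*)$, so both branches of (1.3) are sharp. It also diverges when $q=O(r^{5/4})$ and $\gamma/r^6\to\infty$, so no constant multiple of $k^{5/4}$ suffices for all $W$.

For an illustration, take the test function $5+3\sin2\pi x$ of Gu and Han, with $r=\lceil n^{1/5}\rceil$ and $\gamma=n^3$. The full spline has loss $O_p(n^{-4/5})$, and so does its version in $\mathcal H_q$ when $q/n^{1/4}\to\infty$. With $q\asymp n^{2/9}$, every member of $\mathcal H_q$ has loss at least $cn^{1/3}$, with probability tending to one.

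One might try to prove Theorem 4.1 through a matrix inequality $I-A_q\le C(I-A)$, which by (2.1) would handle all functions at once. Such an argument cannot reach the exponent $5/4$.

**Proposition 4.1** *Assume (1.2) and (4.9), with $\gamma\ge n^{14}$, $\lambda=\lambda_*$, and $q=o(r^{3/2})$. For every fixed $C_0$, $P\{I-A_q\le C_0(I-A)\}\to0$.*

*Proof.* Let $y_1<y_2<y_3$ be the triple of $\Pi_1$ with the smallest span $w$. Counting cells that contain three points shows that $w=O_p(r^{-3/2})$. The knots are independent of this triple. With probability tending to one, it therefore lies in a knot-free interval of length $d$, where $d/w\to\infty$ in probability. Also with probability tending to one, all design points are at least $n^{-3}$ apart.

Take $\eta$ with $\eta''=w^{-1/2}1_{[y_1,y_3]}$, so that $J(\eta)=1$ and $\eta[y_1,y_2,y_3]^2=1/(4w)$. For $g\in\mathcal H_q$, the function $g''$ is quadratic on the knot-free interval, whence $g[y_1,y_2,y_3]^2\le CJ(g)/d$. It follows that

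$$\frac1w\le\frac{CJ(g)}d+\frac{Cn^{12}}\gamma\|g-\eta\|_W^2\le\frac C{dk_*}\{\|g-\eta\|_W^2+k_*J(g)\}.$$

For $\mathbf y=T\eta$, (2.1) now gives $\mathbf y^T(I-A_q)\mathbf y\ge ck_*d/w$, whereas $\mathbf y^T(I-A)\mathbf y\le k_*$. □

## 5 Discussion

Under a uniform random design, the knot condition of Gu and Kim remains valid for every covariance once it is expressed in degrees of freedom. Its exponent can be lowered from $2$ to $5/4$, and no further.

The exponent $5/4$ is the price of choosing the knots without looking at $W$. If the points inspected in Step 2 are added to the knots, ordinary natural spline interpolation can replace Lemma 4.3, and the last term of (4.1) disappears. Letting $\theta\to0$ slowly, one sees that $2k^{1+\varepsilon}$ knots, chosen with knowledge of $W$ and the design, always suffice.

The results have several limits. The lower bound in Theorem 4.2 uses a nearly singular covariance, and (4.1) shows that a large $\|W\|$ is needed for it. At the lower end, a factor $k^\varepsilon$ separates Theorems 3.2 and 4.1. The upper bounds are for nonrandom $W$ and $\lambda$, and do not cover their selection from the data. For a penalty on the $m$th derivative, counting groups of $2m+1$ points suggests the exponent $1+1/(2m)$, but only $m=2$ has been proved here.

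## Appendix

We prove Lemma 4.3. Put $h=(\log q)^2/q$. With probability tending to one, every interval of length $h/2$ in $[0,1]$ contains a knot, all $\xi_j$ lie in $[100h,1-100h]$, and the $\xi_j$ are at least $q^{-2}$ apart. The construction is made on this event.

Let $g_0$ be the natural cubic spline interpolating $\eta_0$ at the knots, and let $e_0=\eta_0-g_0$. Then $J(g_0)+J(e_0)=J(\eta_0)\le1$. Rolle's theorem gives $\int e_0^2\le Ch^4$ and $\int(e_0')^2\le Ch^2$.

*Clusters.* For $y\in[100h,1-100h]$, let $\rho(y)$ be the least $\rho\in\{1/q,2/q,4/q,\dots\}$ with $\rho\le h$ such that each interval $[y+i\rho,y+(i+1)\rho]$, $-8\le i\le7$, contains a knot. Such a value exists on our event; if there is none, set $\rho(y)=h$. Unconditionally,

$$P\{\rho(y)>t/q\}\le16e^{-t/2},\qquad t>0. \tag{A.1}$$

A *cluster* is a connected component of the union of the intervals $[\xi_j-8\rho(\xi_j),\xi_j+8\rho(\xi_j)]$. Call it *small* if it contains at most four of the $\xi_j$, and *large* otherwise.

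*Small clusters.* A small cluster has length at most $64h$. Let $y_1<\dots<y_t$ be its points, and let $p$ be the polynomial of degree less than $t$ that interpolates $e_0$ at them. Write $\bar p$ for the maximum of $|p|$ on the cluster.

With $\rho=\rho(y_t)$, choose knots $\tau_1,\dots,\tau_4$ in the intervals $i=1,3,5,7$ to the right of $y_t$. They are at least $\rho$ apart, so $p=\sum c_i(x-\tau_i)^3$ with $|c_i|\le C\rho^{-3}\bar p$. The function $p-\sum c_i(x-\tau_i)_+^3$ equals $p$ to the left of $\tau_1$ and vanishes to the right of $\tau_4$.

Cut $p$ off to the left of $y_1$ in the same way. The result is a cubic spline $s$, supported in the cluster, that equals $e_0$ at $y_1,\dots,y_t$. It satisfies $|s^{(\nu)}|\le Cq^\nu\bar p$ for $\nu\le2$, so

$$J(s)+q^4\|s\|_{(q)}^2\le Chq^4\bar p^2. \tag{A.2}$$

Put $Q(y)=\int_{|x-y|\le64h}(e_0'')^2dx$. On the cluster, $e_0^2\le Ch^3Q(y_1)$ and $(e_0')^2\le ChQ(y_1)$. A second divided difference of $e_0$ over a span $w$ has square at most $CQ(y_1)/w$, by its integral representation. Newton's formula therefore gives

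$$\bar p^2\le Ch^3Q(y_1)\Big\{1+\frac h{y_3-y_1}+\frac{h^3}{(y_4-y_1)^2}\Big(\frac1{y_3-y_1}+\frac1{y_4-y_2}\Big)\Big\},$$

where terms involving absent points are omitted.

Sum the three terms, respectively, over all single points, triples, and quadruples of the $\xi_j$ with span at most $64h$ and spacings at least $q^{-2}$. Take expectations given the knots. Since $\int Q\le128h$, we find

$$\sum_{\text{small clusters}}\bar p^2=O_p\big(h^3\{Nh+(Nh)^3+(Nh)^4\log q\}\big).$$

The logarithm comes from integrating $1/(y_4-y_1)$, after $y_2$ and $y_3$ have been integrated out.

Since $N\le q^{1-\delta}$, the sum of (A.2) over the small clusters is $o_p(1)$. The supports are disjoint, so $g=g_0+\sum s$ satisfies the first two assertions of the lemma. Its residual is zero at the points in small clusters, and equals $e_0$ at the points in large clusters.

*Large clusters.* If $\xi_j$ lies in a large cluster, it belongs to a set of five points whose intervals have connected union. Their span $d$ is then at most $80$ times the largest of their values of $\rho$. For five fixed locations, (A.1) bounds the probability of this by $Ce^{-cqd}$. Integrating over the locations shows that a large cluster occurs with probability at most $CN^5q^{-4}+o(1)$. This proves the last assertion.

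For the third assertion we need a local bound on $e_0$. Order the knots, and put $z_0=0$, $z_{q+1}=1$. The slopes $m_j=g_0'(z_j)$ satisfy the usual spline equations

$$\alpha_jm_{j-1}+2m_j+(1-\alpha_j)m_{j+1}=3\{\alpha_j\eta_0[z_{j-1},z_j]+(1-\alpha_j)\eta_0[z_j,z_{j+1}]\},$$

where $\alpha_j\in[0,1]$, $\alpha_1=0$, and $\alpha_q=1$. The values $e_0'(z_j)$ thus solve a system with the same matrix, whose $j$th right-hand side is at most $3\int_{z_{j-1}}^{z_{j+1}}|\eta_0''|$ in absolute value. A Neumann series bounds the $(i,j)$ entry of the inverse matrix by $2^{-|i-j|}$ in absolute value.

The knot interval containing $y$ has length at most $2\rho(y)$. The cubic Hermite formula on that interval yields

$$|e_0(y)|\le\bar e(y):=C\rho(y)\int_0^12^{-\nu(x,y)}|\eta_0''(x)|\,dx,$$

where $\nu(x,y)$ counts the knots between $x$ and $y$. Now $E2^{-\nu(x,y)}\le e^{-q|x-y|/2}$. By (A.1) and the inequalities of Minkowski and Hölder,

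$$\{E\bar e(y)^4\}^{1/4}\le Cq^{-1}\int_0^1e^{-cq|x-y|}|\eta_0''(x)|\,dx.$$

Young's convolution inequality then gives $\int\{E\bar e(y)^4\}^{1/2}dy\le Cq^{-4}$.

Finally, by the Cauchy-Schwarz inequality, the expectation on our event of the sum of $e_0(\xi_j)^2$ over the large clusters is at most

$$CN^5\int\{E\bar e(y_1)^4\}^{1/2}e^{-cqd}\,dy_1\cdots dy_5\le CN^5q^{-8},$$

where $d$ is the span of $y_1,\dots,y_5$. Markov's inequality gives the third assertion. □

## References

Atanasov, A., J. A. Zavatone-Veth, and C. Pehlevan (2024). Risk and cross validation in ridge regression with correlated samples. arXiv:2408.04607.

Bach, F. (2013). Sharp analysis of low-rank kernel matrix approximations. In *Proc. 26th Conference on Learning Theory*.

Clarkson, K. L. and D. P. Woodruff (2013). Low rank approximation and regression in input sparsity time. In *Proc. 45th ACM Symposium on Theory of Computing*.

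Cohen, M. B. (2016). Nearly tight oblivious subspace embeddings by trace inequalities. In *Proc. 27th ACM-SIAM Symposium on Discrete Algorithms*.

Gu, C. (2002). *Smoothing Spline ANOVA Models*. New York: Springer-Verlag.

Gu, C. and C. Han (2008). Optimal smoothing with correlated data. Purdue University manuscript, whose numbering is used here; published as Han and Gu in *Sankhyā Ser. A* 70.

Gu, C. and Y.-J. Kim (2002). Penalized likelihood regression: General formulation and efficient approximation. *Can. J. Statist.* 30, 619–628.

Nelson, J. and H. L. Nguyen (2013). Sparsity lower bounds for dimensionality reducing maps. In *Proc. 45th ACM Symposium on Theory of Computing*.

Rudi, A., R. Camoriano, and L. Rosasco (2015). Less is more: Nyström computational regularization. In *Advances in Neural Information Processing Systems* 28.

Schoenberg, I. J. and A. Whitney (1953). On Pólya frequency functions III. *Trans. Amer. Math. Soc.* 74, 246–259.

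Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* 12, 389–434.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. *Found. Trends Mach. Learn.* 8, 1–230.

Van Trees, H. L. (1968). *Detection, Estimation, and Modulation Theory, Part I*. New York: Wiley.

Wang, C. and Y. Wang (2026). Random projections for spectral algorithms: Optimal rates in Sobolev norms. arXiv:2610.30948.

Yang, Y. (2001). Nonparametric regression with dependent errors. *Bernoulli* 7, 633–655.
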